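# Optimal reports in quadratic Gaussian rational inattention tracking problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A publisher decides what data to release, and an agent with a fixed marginal cost of Shannon attention decides how much of the release to process. In the static multivariate linear quadratic Gaussian (LQG) tracking problem, we show that every posterior covariance a report can induce satisfies one determinant inequality. Conversely, every covariance below the prior that satisfies it is attained in the limit of many independent copies of the problem. We solve explicitly for the most accurate outcome in this limit. Withholding data can divide the tracking loss by a factor approaching $e$, and never by more, while Gaussian reports cannot lower it at all. When attention is measured by information about the target, full disclosure fails to minimize the loss in every dimension, including one, unless the agent ignores the data. When reciprocal attention costs have a smooth density with finite mean, full disclosure minimizes average loss for every number of copies exactly when this density is nonincreasing among attentive agents. The many-copy characterization extends to nondegenerate finite decision problems.

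JEL Classification: D82, D83, E58

Keywords: Rational inattention, information design, attention management, transparency

## 1 Introduction

In the rational inattention model of Sims (2003), all data are available and the only friction is the cost of processing them. For static LQG tracking problems, Fulton gives the complete solution: the agent separates the target into canonical shocks and tracks each one whose loss weight exceeds the marginal cost of attention. In practice, someone chooses which data are available. A central bank or statistical agency may care about the accuracy of private decisions without bearing the attention costs behind them. We ask what such a publisher can lead the agent to learn, and what it should release.

The answer depends on a constraint that compares two of Fulton's quantities. The attention needed to reach a posterior must not exceed the value of a second tracking problem, in which the target is the agent's own action. We show that this constraint holds for every report in every dimension. We then show that it is the only constraint in the limit in which many independent copies of the problem are reported together. In that limit, the design problem of any publisher with a quadratic objective is a finite-dimensional convex program.

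We solve this program for a publisher who minimizes the tracking loss. The solution can make the agent track canonical shocks that it would ignore under full disclosure. No report brings the loss below $1/e$ times its full-disclosure level, and this bound is approached when copies are many and attention is cheap. Gaussian reports achieve none of the gain. A strict gain does not require many copies: with the usual cost, based on information about the target, one exists whenever the agent pays any attention.

We give two applications. The first concerns price setters with different attention costs. With one canonical shock per copy, we characterize all limiting profiles of losses that a public report can generate. For any number of shocks, and a smooth distribution of types with finite mean, we give a necessary and sufficient condition for full disclosure to be optimal. The second application extends the many-copy characterization to finite decision problems under two nondegeneracy conditions.

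The closest earlier work is Lipnowski et al. (2020), who introduced this problem as attention management. They show that full disclosure is optimal for all decision problems only when there are two states, and they leave the optimal report open. Lipnowski et al. (2022) characterize incentive compatibility for finitely many states and a cost quadratic in beliefs, and solve a three-state case. Bloedel and Segal (2021) charge attention for information about the message and treat binary actions; see also Wei (2021) and Dall'Ara (2024). Tamura (2018) solves quadratic Gaussian persuasion when attention is free. We take the many-copy limit from Jackson and Sonnenschein (2007) and Le Treust and Tomala (2019). In the latter paper the channel is exogenous. Here the receiver chooses the channel after seeing the sender's code, and controlling all such choices is the main step of our proof. To our knowledge, the attainable outcomes under Shannon costs have not been characterized before for the Gaussian model or in the many-copy limit.

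## 2 Problem

The target is $N(0,P_-)$ in $\mathbb R^n$ and the loss matrix is $W$, with both matrices positive definite. Let $d_1\ge\dots\ge d_n$ be Fulton's canonical loss weights, the eigenvalues of $WP_-$. Using the rescaled canonical shocks as coordinates, we may assume

$$W=I,\qquad P_-=\operatorname{diag}(d_1,\dots,d_n).$$

If $W$ is singular, we take the target to consist of the canonical shocks with positive weight. The marginal cost of attention is $\lambda>0$, and we call $\theta=1/\lambda$ the agent's type. Information is measured in nats.

**Definition 1:** Let $\alpha=(\alpha_1,\dots,\alpha_k)$ consist of $k\ge1$ independent copies of the target. A *report* is a random element $y$ of a standard Borel space, jointly distributed with $\alpha$. A *response* is a random vector $a\in\mathbb R^{nk}$ that is independent of $\alpha$ given $y$. The agent knows the law of $(\alpha,y)$ and solves

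$$\Phi_y(\theta)=\frac1k\inf_a\left\{\theta E|\alpha-a|^2+2C(a)\right\}.\tag{1}$$

Here $C(a)$ is either the *state cost* $I(\alpha;a)$ or the *message cost* $I(y;a)$. A minimizer is a *best response*. The *posterior covariance* of a response is $P_+=k^{-1}\sum_tE(\alpha_t-a_t)(\alpha_t-a_t)'$, and its *loss* is $\operatorname{tr}P_+$.

The state cost is that of Sims and Fulton, and the message cost is that of Bloedel and Segal. Our results hold for both unless we say otherwise. A *partition report* is a function of $\alpha$ with finitely many values. For such a report the two costs coincide. Best responses to it exist, because (1) then has finitely many messages and actions can be confined to a compact set.

Define $F(z)=z$ for $0\le z\le1$ and $F(z)=1+\ln z$ for $z>1$. For a positive semidefinite matrix $X$, let $\operatorname{tr}F(X)$ be the sum of $F$ over its eigenvalues. This is a concave and nondecreasing function of $X$. Fulton's Theorem 1, a form of reverse water-filling, gives the value and loss under full disclosure:

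$$\Phi_0(\theta)=\min_{0\prec P_+\preceq P_-}\left\{\theta\operatorname{tr}P_++\ln\frac{|P_-|}{|P_+|}\right\}=\sum_iF(\theta d_i),\qquad L_0(\theta)=\Phi_0'(\theta)=\sum_i\min\{d_i,\lambda\}.\tag{2}$$

By data processing and the maximum entropy property of the Gaussian, every response satisfies

$$2C(a)\ge2I(\alpha;a)\ge k\ln\frac{|P_-|}{|P_+|}.\tag{3}$$

Replacing $a$ by $E[\alpha\mid a]$ raises neither loss nor cost, and makes $P_+\preceq P_-$. Hence

$$\Phi_0(\theta)\le\Phi_y(\theta)\le\theta\operatorname{tr}P_-.\tag{4}$$

Withholding data therefore never benefits the agent net of attention costs. It can still make the agent more accurate.

The function $\Phi_y$ is concave, and the loss of a best response is a supergradient of it. We write $L_y$ for its right derivative. At all but countably many $\theta$, the losses along any minimizing sequence in (1) converge to $L_y(\theta)$. We call $L_y$ the *loss profile* of the report.

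## 3 Solution

The agent can apply Fulton's solution to any random vector, Gaussian or not. The following standard fact records what this costs.

**Lemma 1:** Let $x=(x_1,\dots,x_k)$ be square integrable, with $k^{-1}\sum_tEx_tx_t'=X$. There is a vector $\hat x$, linear in $x$ and an independent Gaussian noise, and a number $R$ such that

$$\theta E|x-\hat x|^2+2R=k\operatorname{tr}F(\theta X),$$

and $I(z;\hat x\mid z')\le R$ whenever the noise is independent of $(x,z,z')$.

### 3.1 Attainable posteriors

**Definition 2:** The set $\mathcal P$ consists of the matrices $0\prec P_+\preceq P_-$ for which

$$\ln|P_-|-\ln|P_+|\le\operatorname{tr}F\big(\theta(P_--P_+)\big).\tag{5}$$

In the original coordinates, the right side is the sum of $F$ over the eigenvalues of $W(P_--P_+)/\lambda$. The set $\mathcal P$ is compact and convex.

**Theorem 1:** Fix $\theta>0$.

a. For every $k$ and every report, the posterior covariance of every best response lies in $\mathcal P$.

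b. For every $P^*\in\mathcal P$ there are partition reports $y_k$ on $k$ copies such that the posterior covariances of any sequence of best responses converge to $P^*$ as $k\to\infty$.

Part (a) comes from one deviation: the agent treats its intended action as a new target and tracks it inattentively. Part (b) says that the publisher can make every other deviation asymptotically unprofitable.

**Corollary 1:** Suppose the publisher's payoff is the average over copies of a fixed quadratic form in $(\alpha_t,a_t)$. At a best response, its expectation is an affine function of $P_+$. The maximum of this function over $\mathcal P$ bounds the publisher's payoff for every $k$. It is approached as $k\to\infty$, however the agent breaks ties.

### 3.2 The most accurate outcome

If $d_1\le\lambda$, then $\mathcal P=\{P_-\}$ and no report changes the agent's action. Otherwise the smallest loss is as follows.

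**Theorem 2:** Let $d_1>\lambda$. The minimum of $\operatorname{tr}P_+$ over $\mathcal P$ is attained at $\operatorname{diag}(p_1,\dots,p_n)$, where

$$p_i=\begin{cases}d_i&d_i\le\mu,\\ \mu&\mu\le d_i\le\mu+\lambda,\\ \tau+d_i/2-\sqrt{\tau^2+d_i^2/4}&d_i\ge\mu+\lambda,\end{cases}\qquad \frac1\mu=\frac1\lambda+\frac1\tau,\tag{6}$$

and $\tau>0$ is the unique value at which (5) holds with equality.

Since $\mu<\lambda$, the threshold for attention falls. A canonical shock with $\mu<d_i\le\lambda$ is ignored under full disclosure but is tracked here. The report ties it to the shocks that the agent does want to follow.

**Corollary 2:** For every $n$, $k$ and report, every best response has loss at least $L_0(\theta)/e$. For fixed $P_-$, the ratio $\min_{\mathcal P}\operatorname{tr}P_+/L_0(\theta)$ tends to $1/e$ as $\lambda\to0$.

### 3.3 Problems of fixed size

The next result involves no limit.

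**Theorem 3:** Fix any $n\ge1$ and $k\ge1$.

a. If $(\alpha,y)$ is a Gaussian vector, every best response has loss at least $L_0(\theta)$.

b. Under the state cost, if $d_1>\lambda$, there is a report to which a best response exists and to which every best response has loss strictly below $L_0(\theta)$.

An analysis confined to Gaussian signals would therefore find full disclosure optimal, although under the state cost it never is for an attentive agent. The report in part (b) puts the agent's preferred signal on a fine grid and slightly changes the shape of its error. The gain established by that proof is very small. The following illustration gives a larger gain, under both costs, when attention is cheap.

#### 3.3.1 Illustration: rounding

We first record a bound that is also used in Section 5.

**Lemma 2:** Let $n=1$, and let $\delta_y$ be the loss of the response $E[\alpha\mid y]$. Every limit point of the losses along a minimizing sequence in (1) is at most $\delta_y+1/\theta$. Moreover, $\delta_y\le L_y(\theta)\le\delta_y+1/\theta$.

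**Lemma 3:** Let $n=k=1$, and let $y$ be $\alpha$ rounded to the nearest multiple of $3\sqrt\lambda$. As $\lambda\to0$,

$$\frac{L_y(\theta)}{L_0(\theta)}\to\frac34+\frac{9\sum_{j\in\mathbb Z}j^2e^{-9j^2/2}}{\sum_{j\in\mathbb Z}e^{-9j^2/2}}\approx0.946 .$$

Rounding adds error, but it makes misreading the report expensive. The agent reads more carefully, and its loss falls by about five percent.

## 4 Tiered reports

The reports behind Theorem 1 sort the target into categories, which may be divided into subcategories over several tiers. The next theorem computes the agent's value for all types at once.

**Theorem 4:** Let $P_-=P_0\succeq P_1\succeq\dots\succeq P_s\succ0$ and $0=r_0\le r_1\le\dots\le r_s$, with $r_\ell\ge\ln|P_-|-\ln|P_\ell|$ for every $\ell$. There are partition reports $y_k$ such that, for every $\theta>0$,

$$\Phi_{y_k}(\theta)\to\Psi(\theta):=\theta\operatorname{tr}P_s+\min_{0\le\ell\le s}\left\{r_\ell+\operatorname{tr}F\big(\theta(P_\ell-P_s)\big)\right\}.\tag{7}$$

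The posterior covariance of the response $E[\alpha\mid y_k]$ converges to $P_s$.

In the limit, the agent can do no better than to read the first $\ell$ tiers exactly and apply Fulton's solution to the remainder.

The construction is a random tree code, as in successive refinement (Equitz and Cover, 1991). It is matched to the prior by the covering argument of Wyner (1975). The minimum over tiers resembles the free energy of Derrida's (1985) generalized random energy model, and Merhav et al. (2010) find related phase transitions for random codes observed through a fixed Gaussian channel. Our proof needs a bound that holds for every channel simultaneously.

## 5 Applications

### 5.1 Price setting with heterogeneous firms

In Fulton's price-setting example, a firm tracks one linear combination of the fundamentals, so there is one canonical shock. Suppose that each firm sets $k$ such prices, that firms differ in $\theta$, and that all of them see the same report. As in that example, we abstract from strategic interaction.

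**Definition 3:** A right-continuous nonincreasing function $L:(0,\infty)\to[0,\operatorname{tr}P_-]$ is an *attainable profile* if there are reports $y_k$ on $k$ copies with $L_{y_k}(\theta)\to L(\theta)$ at every continuity point of $L$.

**Theorem 5:** Let $n=1$ and $P_-=d$. A function $L$ as in Definition 3 is attainable if and only if, for every $\theta>0$,

$$\int_0^\theta L(t)\,dt\ge F(\theta d)\qquad\text{and}\qquad L(\theta)\le L(\infty)+\frac1\theta.\tag{8}$$

By the first condition, making one type more accurate requires making some lower types less accurate. By the second, pushing any loss above $1/\theta$ requires withholding information from even the most attentive firms. Whether the exchange is worthwhile depends on the distribution of types.

**Theorem 6:** Let $n$ and $P_-$ be arbitrary. Let $\theta$ have finite mean and a continuously differentiable density $g$ on $(0,\infty)$.

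a. If $g$ is nonincreasing on $(1/d_1,\infty)$, then full disclosure minimizes the average loss $\int L_y\,g$ for every $k$.

b. Otherwise, for all sufficiently large $k$, some report has strictly smaller average loss than full disclosure.

The interval $(1/d_1,\infty)$ is the set of types who pay attention under full disclosure. Full disclosure is thus optimal when $\theta$ is exponentially distributed. It is not optimal for large $k$ when $\theta$ is lognormal with mode above $1/d_1$.

### 5.2 Discrete choice

Let the state $\omega$ and the action range over finite sets, with a full-support prior $p$ and a loss $f(\omega,a)$. There are $k$ independent copies, and the agent minimizes $\theta E\sum_tf(\omega_t,a_t)+2C(a)$. The *outcome* of a response is the average over $t$ of the law of $(\omega_t,a_t)$.

**Definition 4:** The set $\mathcal M$ consists of the joint laws of $(\omega,a)$ with state marginal $p$ that satisfy two conditions. First, the law is *obedient*: each action used minimizes expected loss conditional on being used. Second, for every random action $b$ that is independent of $\omega$ given $a$,

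$$\theta Ef(\omega,a)+2I(\omega;a)\le\theta Ef(\omega,b)+2I(a;b).\tag{9}$$

Condition (9) is the counterpart of (5). Following the report is charged for information about the state, while deviating is charged for information about the recommendation.

**Theorem 7:** Fix $\theta>0$.

a. For every $k$ and every report, the outcome of every best response lies in $\mathcal M$.

Suppose in addition that each action is uniquely optimal at some belief, and that under full disclosure no response independent of the state is optimal. Then:

b. For every $\nu\in\mathcal M$ there are finite-valued reports $y_k$ such that the outcomes of any sequence of best responses converge to $\nu$.

c. For all sufficiently large $k$, full disclosure does not minimize the agent's expected loss.

Part (c) applies even when each copy has two states. Under the state cost, Lipnowski et al. (2020) show that full disclosure is optimal for a single copy of such a problem.

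## 6 Conclusion

The solution of the static tracking problem also describes what a publisher can make the agent learn. Applied to the agent's own action, it gives the single constraint (5), which is necessary in every dimension and sufficient in the many-copy limit. This constraint yields the most accurate outcome and the sharp factor $e$. The same tiered construction settles when full disclosure is best for a heterogeneous audience. We have not found the exact optimal report for a fixed number of copies, and we have proved Theorem 3(b) only for the state cost.

## 7 Appendices

### 7.1 Appendix A: Proofs

We write $D(\cdot\|\cdot)$ for relative entropy. Besides standard information theory (Cover and Thomas, 2006), we use three results.

- **Talagrand (1996).** If $p$ is Gaussian with covariance at most $d_1I$, any law $q$ has a coupling with $p$ whose mean squared distance is at most $2d_1D(q\|p)$.
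- **Marton (1986).** If $p$ is a product law on $k$ finite coordinates, any law $q$ has a coupling with $p$ whose mean Hamming distance is at most $\sqrt{kD(q\|p)}$.
- **Dvoretzky et al. (1951).** If $\alpha$ is an atomless integrable random vector and $J$ is finite valued, there is a function $y$ of $\alpha$ with $\Pr(y=j)=\Pr(J=j)$ and $E[\alpha1_{y=j}]=E[\alpha1_{J=j}]$ for all $j$.

The proof of Theorem 1(b) uses Theorem 4. Among our own results, the proof of Theorem 4 uses only Lemma 1.

#### 7.1.1 Proof of Lemma 1

Work in an eigenbasis of $X$. On a coordinate with eigenvalue $\xi\le1/\theta$, put $\hat x_t=0$. On a coordinate with $\xi>1/\theta$, put $\hat x_t=\gamma x_t+\varepsilon_t$, where $\gamma=1-1/(\theta\xi)$ and the $\varepsilon_t$ are independent $N(0,\gamma/\theta)$.

In the second case, averaging over $t$, the squared error is $1/\theta$ and the second moment of $\hat x_t$ is $\gamma\xi$. The Gaussian entropy bound on these coordinates gives

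$$I(z;\hat x\mid z')\le I(x,z,z';\hat x)\le\frac k2\sum_{\xi>1/\theta}\ln\frac{\gamma\xi}{\gamma/\theta}=:R .$$

Summing over coordinates gives the stated identity. ∎

#### 7.1.2 Proof of Theorem 1 and Corollary 1

Part (a): A best response satisfies $a=E[\alpha\mid a]$, since otherwise the conditional mean would have strictly smaller loss and no greater cost. Hence

$$k^{-1}\sum_tE\alpha_ta_t'=k^{-1}\sum_tEa_ta_t'=P_--P_+.\tag{10}$$

Apply Lemma 1 to $x=a$. The vector $\hat a$ is a response, $C(\hat a)\le R$, and $E|\alpha-\hat a|^2=E|\alpha-a|^2+E|a-\hat a|^2$. Optimality of $a$ gives $2C(a)\le k\operatorname{tr}F(\theta(P_--P_+))$. With (3), this proves $P_+\succ0$ and (5).

Part (b): First suppose that (5) is strict at $P^*$. Apply Theorem 4 with $s=1$, $P_1=P^*$ and $r_1=\ln|P_-|-\ln|P^*|$. Near $\theta$, the limit $\Psi$ is affine with slope $\operatorname{tr}P^*$. All supergradients of the concave functions $\Phi_{y_k}$ at $\theta$ therefore converge to $\operatorname{tr}P^*$, and so do the losses of best responses.

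Let $m=E[\alpha\mid y_k]$. The vectors $\alpha-m$ and $m-a$ are uncorrelated, and the posterior covariance of $m$ tends to $P^*$. Thus $E|m-a|^2=o(k)$, and $P_+\to P^*$.

Next, the slack in (5) is concave in $P_+$. If $\theta d_1>1$, it is positive at $P_--\epsilon e_1e_1'$ for small $\epsilon>0$. Points with positive slack are then dense in $\mathcal P$, and a diagonal sequence completes the proof.

Finally, let $\theta d_1\le1$. For $M=P_--P_+\neq0$,

$$\ln|P_-|-\ln|P_+|>\operatorname{tr}P_-^{-1}M\ge\theta\operatorname{tr}M\ge\operatorname{tr}F(\theta M).$$

So $\mathcal P=\{P_-\}$, and a constant report attains it.

Corollary 1 follows from (10) and parts (a) and (b). ∎

#### 7.1.3 Proof of Theorem 2

Conjugation by a diagonal matrix of signs preserves $\mathcal P$ and the trace. Averaging over such matrices, we may take $P_+$ diagonal. The constraint becomes $\sum_i\sigma_i(p_i)\ge0$, where

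$$\sigma_i(p)=F(\theta(d_i-p))+\ln\frac p{d_i},\qquad \sigma_i'(p)=\frac1p-\min\left\{\theta,\frac1{d_i-p}\right\}.$$

Each $\sigma_i$ is strictly concave on $(0,d_i]$. For $\tau>0$, the minimizer of $p-\tau\sigma_i(p)$ is $d_i$ if $d_i\le\mu$. Otherwise it solves $\sigma_i'(p)=1/\tau$. This gives (6).

Each interior $p_i$ increases with $\tau$ and has $\sigma_i'(p_i)>0$, and $p_1$ is always interior. Hence $\sum_i\sigma_i(p_i)$ is continuous and strictly increasing in $\tau$. It runs from $-\infty$ to $\sum_i\max\sigma_i$, which is positive because $d_1>\lambda$. At its unique zero, the point (6) minimizes the Lagrangian and meets the constraint with equality, so it is optimal. ∎

#### 7.1.4 Proof of Corollary 2

For $P_+\in\mathcal P$, monotonicity gives $\ln|P_-|-\ln|P_+|\le\Phi_0(\theta)$. Applying (2) at type $e\theta$,

$$e\theta\operatorname{tr}P_+\ge\Phi_0(e\theta)-\Phi_0(\theta)=\sum_i\int_{\theta d_i}^{e\theta d_i}\min\{z,1\}\frac{dz}z\ge\theta L_0(\theta).$$

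For sharpness, fix $c>1/e$ and take $P_+=c\lambda I$. As $\lambda\to0$, the slack in (5) tends to $n(1+\ln c)>0$, while $L_0=n\lambda$ for small $\lambda$. ∎

#### 7.1.5 Proof of Theorem 3

Regard the $k$ copies as one larger target, so that $k=1$.

Part (a): Let $M\preceq P_-$ be the covariance of the Gaussian vector $m=E[\alpha\mid y]$. We write $(\cdot)^+$ for the positive part of a symmetric matrix, so that $L_0=\operatorname{tr}P_--\operatorname{tr}(P_--\lambda I)^+$.

Under the message cost, the agent solves the full-disclosure problem with target $m$. The loss is $\operatorname{tr}P_--\operatorname{tr}(M-\lambda I)^+\ge L_0$.

Under the state cost, a best response has $P_--M\preceq P_+\preceq P_-$. Every matrix in this interval is generated by a Gaussian response that attains equality in (3). So $P_+$ minimizes $\theta\operatorname{tr}P_+-\ln|P_+|$ on the interval.

For a unit vector $v$ in the range of $P_--P_+$, the direction $vv'$ is feasible. Thus $v'P_+^{-1}v\le\theta$, and Cauchy–Schwarz gives $v'P_+v\ge\lambda$. Summing over an orthonormal basis of that range,

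$$\operatorname{tr}(P_--P_+)\le\sum_v(v'P_-v-\lambda)\le\operatorname{tr}(P_--\lambda I)^+ .$$

Part (b): Suppose the canonical shocks are reported separately and independently. Then the cost of a response is at least the sum of the costs of its coordinates, and each coordinate is a response in its own scalar problem. Thus (1) separates across shocks; this holds under either cost. We disclose all shocks but the first in full, which reduces the claim to $n=1$. Rescale so that $\lambda=1$. The prior density is then $p=\phi_d$ with $d>1$, where $\phi_v$ denotes the $N(0,v)$ density.

*The report.* For small $\Delta>0$ and a constant $K$ chosen below, set

$$u=\Delta^3,\qquad\epsilon=\Delta^2/100,\qquad v=1+Ku^2 .$$

Take $\Delta$ small enough that $v\le(1+d)/2$. All $O(\cdot)$ constants below depend only on $d$, and in particular not on $K$.

Let $w(t)=1-\cos t$, and write $T=w^2-\epsilon w=\sum_{j=0}^2T_j\cos jt$. Put $h(x)=\sum_jT_je^{vj^2/2}\cos jx$, so that

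$$\int\phi_v(x)h(x+t)\,dx=T(t).$$

We have $T(0)=0$ and $T''(0)=-\epsilon$. Hence, for small $\Delta$, $q=\phi_v(1+uh)$ is an even probability density with variance $v-u\epsilon v^2$.

With $\rho=(d-v)/d$, we have $\phi_{d-v}(b)\phi_v(\alpha-b)=p(\alpha)\phi_{\rho v}(b-\rho\alpha)$. Integration in $b$ against $\phi_{\rho v}(b-\rho\alpha)$ sends both $\cos j(\alpha-b)$ and $\cos\big(j(1-\rho)b/\rho\big)$ to positive multiples of $\cos j(1-\rho)\alpha$. So there is a cosine polynomial $\tilde h$, with bounded frequencies and coefficients, for which $\tilde h(b)$ and $h(\alpha-b)$ have the same integral for every $\alpha$.

For $b\in\Delta\mathbb Z$, set

$$\pi(b)=\Delta\,\phi_{d-v}(b)\big(1-u\tilde h(b)\big)>0,\qquad Z(\alpha)=\sum_b\pi(b)q(\alpha-b).$$

Then

$$\frac{Z(\alpha)}{p(\alpha)}=\Delta\sum_b\phi_{\rho v}(b-\rho\alpha)\big(1-u\tilde h(b)\big)\big(1+uh(\alpha-b)\big)=1+O(u^2)$$

uniformly in $\alpha$. Indeed, the terms linear in $u$ cancel in the corresponding integral. By Poisson summation, the sum differs from the integral by $O(e^{-c/\Delta^2})$ for some $c=c(d)>0$.

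Report $y=b$ with probability $\pi(b)q(\alpha-b)/Z(\alpha)$.

*The posteriors.* The posterior density given $y=b$ is

$$q_b(\alpha)=\frac{q(\alpha-b)\,p(\alpha)}{\zeta(b)\,Z(\alpha)},$$

where $\zeta(b)$ normalizes. This formula defines $q_b$ for all real $b$. Since $p/Z=1+O(u^2)$ and $\int(1+x^2)(|q|+|q'|+|q''|)=O(1)$, the functions $\zeta-1$, $\zeta'$ and $\zeta''$ are $O(u^2)$. For the same reason, the mean $m(b)$ of $q_b$ satisfies $m'(b)=1+O(u^2)$, and its variance is

$$v-u\epsilon v^2+O(u^2)\le1-\Delta^5/100+(K+O(1))\Delta^6 .\tag{11}$$

For fixed $K$ and small $\Delta$, this is below $L_0=1$. It remains to show that $a=m(y)$ is the unique best response.

Because $q_b=\phi_v(\cdot-b)(1+O(u))$,

$$\partial_{b'}^2D(q_b\|q_{b'})=-\int q_b(\alpha)(\ln q)''(\alpha-b')\,d\alpha+(\ln\zeta)''(b')=\frac1v-uT''(b-b')+O(u^2).$$

The divergence and its first derivative vanish at $b'=b$. Integrating twice, with $t=b-b'$,

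$$D(q_b\|q_{b'})=\frac{t^2}{2v}-uT(t)+O(u^2t^2).\tag{12}$$

*Pooling messages is unprofitable.* Let $\gamma$ be a law on $\Delta\mathbb Z$ with mean $\bar b$ and variance $\sigma^2\in(0,\infty)$, and put $t=b-\bar b$. Divide the grid into three groups.

- *Near:* $|t|<\Delta/2$. There is at most one such point, and $T\ge-\epsilon t^2/2$.
- *Middle:* $\Delta/2\le|t|\le3$. Here $w\ge t^2/5\ge5\epsilon$, so $T\ge\epsilon t^2/2$.
- *Far:* $|t|>3$. Here $T\ge-\epsilon^2/4\ge-\epsilon^2t^2$.

Since $E_\gamma t=0$ and there is at most one near point,

$$E_\gamma[t^2;\text{near}]\le\tfrac\Delta2E_\gamma[|t|;\text{not near}]\le E_\gamma[t^2;\text{middle}]+\Delta\sigma^2 .$$

Therefore $E_\gamma T(t)\ge-(\epsilon\Delta/2+\epsilon^2)\sigma^2\ge-u\sigma^2$.

Let $I_\gamma$ be the mutual information between $b\sim\gamma$ and $\alpha\sim q_b$. By (12) and the bound on $m'$,

$$2I_\gamma\le2E_\gamma D(q_b\|q_{\bar b})\le\big(1/v+O(u^2)\big)\sigma^2,\qquad\operatorname{Var}_\gamma m(b)\ge\big(1-O(u^2)\big)\sigma^2 .$$

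Since $1/v\le1-2Ku^2/(1+d)$, a large enough $K=K(d)$ gives $2I_\gamma<\operatorname{Var}_\gamma m(b)$ for every such $\gamma$. Taking $\gamma$ to be the law of $y$ shows that $I(\alpha;y)<\infty$.

Now let $a$ be any response, and let $\gamma_a$ be the law of $y$ given $a$. Then $I(\alpha;a)=I(\alpha;y)-EI_{\gamma_a}$. The objective at $a$ exceeds the objective at $m(y)$ by

$$E(m(y)-a)^2-2EI_{\gamma_a}\ge E\big[\operatorname{Var}_{\gamma_a}m(b)-2I_{\gamma_a}\big]\ge0 .$$

Equality throughout requires $\gamma_a$ to be degenerate and $a=m(y)$ almost surely. With (11), this proves the claim. ∎

#### 7.1.6 Proof of Lemma 2

Let $m=E[\alpha\mid y]$. A response $a$ has loss $\delta_y+\xi$, where $\xi=E|m-a|^2/k$. Apply Lemma 1 to $x=m-a$. The response $a+\hat x$ costs at most $C(a)+R$, by the chain rule. It therefore improves the per-copy objective by at least $\theta\xi-F(\theta\xi)$. Along a minimizing sequence this quantity tends to zero, so $\limsup\xi\le1/\theta$.

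Every limit point of the losses is a supergradient of $\Phi_y$, and so is at least $L_y(\theta)$. Finally, $L_y\ge\delta_y$ because $\Phi_y(\theta)-\theta\delta_y$ is nondecreasing. ∎

#### 7.1.7 Proof of Lemma 3

Rescale so that the grid is $\mathbb Z$, the type is $9$, and the prior variance $d$ tends to infinity. With $m=E[\alpha\mid y]$, we have $E(m-y)^2\to0$ and $E(\alpha-m)^2\to1/12$. Both costs equal $I(y;a)$.

For $\theta>0$, let $\Theta(\theta)=\sum_je^{-\theta j^2/2}$. Poisson summation shows that $\sum_je^{-\theta(j-a)^2/2}\le\Theta(\theta)$ for all real $a$. Writing $H$ for entropy, Gibbs' inequality then gives

$$\theta E(y-a)^2+2I(y;a)\ge2H(y)-2\ln\Theta(\theta).$$

Take $a=y+N$, where $N$ is independent with $\Pr(N=j)\propto e^{-\theta j^2/2}$. The gap in this inequality is then $2H(a)-2H(y)$. It tends to zero, because $H(y)\ge\frac12\ln(2\pi ed)$ and $H(a)\le\frac12\ln\big(2\pi e(\operatorname{Var}a+\frac1{12})\big)$.

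By Lemma 2, replacing $y$ by $m$ in the squared error changes the infimum by $o(1)$. Hence $\Phi_y(\theta)-2H(y)\to\theta/12-2\ln\Theta(\theta)$ for every $\theta>0$. By concavity, $L_y(9)\to1/12+EN^2$, whereas $L_0(9)=1/9$. ∎

#### 7.1.8 Proof of Theorem 4

Put $X_\ell=P_\ell-P_s$ and $v(\theta)=\min_\ell\{r_\ell+\operatorname{tr}F(\theta X_\ell)\}$. Gaussian laws and densities in this proof are $k$-fold products.

Take a tree of height $s$ in which each node at depth $\ell-1$ has $\lceil e^{k(r_\ell-r_{\ell-1})/2}\rceil$ children. The number $N_\ell$ of nodes at depth $\ell$ satisfies

$$kr_\ell/2\le\ln N_\ell\le kr_\ell/2+s\ln2 .$$

Give each edge into depth $\ell$ an independent $N(0,P_{\ell-1}-P_\ell)$ label. For a leaf $j$, let $c_j$ be the sum of the labels on its path. Let $c_j^\ell\sim N(0,X_\ell)$ be the sum of those below depth $\ell$. Draw a uniform leaf $J$ and an independent $\eta\sim N(0,P_s)$, and set $\tilde\alpha=c_J+\eta$.

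*Step 1: the tree nearly reproduces the prior.* Let $q$ be the density of $\tilde\alpha$ given the labels, and let $p$ be the prior density. Then

$$ED(q\|p)=E\ln\Big[N_s^{-1}\sum_j\phi_{P_s}(\tilde\alpha-c_j)/p(\tilde\alpha)\Big].$$

Condition on $J$, the labels on its path, and $\eta$. The leaves sharing exactly $\ell$ edges with $J$ form a fraction at most $1/N_\ell$ of all leaves. For each of them, the conditional expectation of $\phi_{P_s}(\tilde\alpha-c_j)$ is $\phi_{P_\ell}(c_J^\ell+\eta)$. By Jensen's inequality,

$$ED(q\|p)\le E\ln\sum_{\ell=0}^se^{\,i_\ell-\ln N_\ell},\qquad i_\ell=\ln\frac{\phi_{P_\ell}(c_J^\ell+\eta)}{p(\tilde\alpha)} .$$

Each $i_\ell$ is a sum of $k$ independent, identically distributed terms of finite variance. Its mean is $\frac k2(\ln|P_-|-\ln|P_\ell|)\le\ln N_\ell$. Thus

$$ED(q\|p)\le\ln(s+1)+\sum_\ell E|i_\ell-Ei_\ell|=O(\sqrt k).\tag{13}$$

*Step 2: a bound that is uniform over actions.* Fix $\theta$. Let $B_\ell$ have the eigenvectors of $X_\ell$, with each eigenvalue $\xi$ replaced by $\min\{\theta,1/\xi\}$. Define

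$$\psi_\ell(x)=\tfrac12\sum_tx_t'B_\ell x_t-\tfrac k2\operatorname{tr}B_\ell X_\ell .$$

For $x\sim N(0,X_\ell)$, this has mean zero and variance at most $nk/2$. Moreover, for every $z\in\mathbb R^{nk}$,

$$E\exp\big(\psi_\ell(x)-\tfrac\theta2|x-z|^2\big)\le\exp\big(-\tfrac k2\operatorname{tr}F(\theta X_\ell)\big).\tag{14}$$

To check (14), factor it over scalar coordinates. If $\theta\xi>1$, the factor is $(e\theta\xi)^{-1/2}$. If $\theta\xi\le1$, it is $\exp\big(-\theta\xi/2-\theta(1-\theta\xi)z^2/2\big)\le e^{-\theta\xi/2}$.

Let $\Gamma_j=\max_\ell\{-\psi_\ell(c_j^\ell)\}$. The term with $\ell=s$ is zero, so $\Gamma_j\ge0$. Also $E\Gamma_j\le s\sqrt{nk/2}$. Put

$$w_j(z)=\exp\big(-\Gamma_j-\tfrac\theta2|c_j-z|^2\big),\qquad G(z)=N_s^{-1}\sum_jw_j(z).$$

With independent uniform leaves $J_1,\dots,J_k$, we have $EG(z)^k=E\prod_iw_{J_i}(z)$. For $i\ge2$, condition on the earlier leaves and the labels on their paths. The path of $J_i$ last meets those paths at depth $\ell$ with probability at most $k/N_\ell$. Given such a $J_i$, the vector $c_{J_i}^\ell$ is an independent $N(0,X_\ell)$ draw and $c_{J_i}-c_{J_i}^\ell$ is fixed.

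Since $-\Gamma_j\le\psi_\ell(c_j^\ell)$, inequality (14) bounds the conditional expectation of $w_{J_i}(z)$ by $k(s+1)e^{-kv(\theta)/2}$. Therefore

$$EG(z)^k\le EG(z)\,\big(k(s+1)e^{-kv(\theta)/2}\big)^{k-1}.\tag{15}$$

The function $G$ attains its maximum at some $z^*$, and $\ln G(z)+\theta|z|^2/2$ is convex. Hence $G(z)\ge G(z^*)e^{-\theta|z-z^*|^2/2}$. It follows that

$$\int G^k\ge(\max G)^k\Big(\frac{2\pi}{k\theta}\Big)^{nk/2},\qquad\text{while}\qquad\int G\le\Big(\frac{2\pi}\theta\Big)^{nk/2}.$$

Integrating (15) over $z$ gives

$$E(\max G)^k\le k^{nk/2}\big(k(s+1)e^{-kv(\theta)/2}\big)^{k-1}.$$

By Markov's inequality, with probability at least $1-e^{-k}$,

$$\ln\max G\le-kv(\theta)/2+O(\ln k).\tag{16}$$

*Step 3: fixing the labels.* By (13), (16) and Markov's inequality, the following hold together with probability tending to one:

- $D(q\|p)\le k^{3/4}$ and $N_s^{-1}\sum_j\Gamma_j\le k^{3/4}$;
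- $\ln\max G\le-kv(\theta)/2+k^{3/4}$;
- for each $\ell$, the average of $c_{j,t}^\ell(c_{j,t}^\ell)'$ over $j$ and $t$ is within $k^{-1/4}$ of $X_\ell$.

For the last item, the expected distance is $O(k^{-1/2})$ for each $j$, and hence for the average over $j$. The same events hold simultaneously for any finite set of types. By a diagonal choice, fix labels for each $k$ so that they hold eventually for every rational $\theta>0$. From now on, expectations treat the labels as fixed.

Let $a$ have any joint law with $J$. Conditional on $a$, the relative entropy of $J$ from the uniform law is at least $E[\ln w_J(a)\mid a]-\ln G(a)$, by Gibbs' inequality. Averaging over $a$,

$$\theta E|c_J-a|^2+2I(J;a)\ge-2\ln\max G-2E\Gamma_J\ge kv(\theta)-4k^{3/4}.\tag{17}$$

Conversely, let the agent learn the ancestor of $J$ at depth $\ell$ and apply Lemma 1 to $c_J^\ell$. The left side of (17) is then at most $2\ln N_\ell+k\operatorname{tr}F(\theta X_\ell)+o(k)$. So its infimum is $kv(\theta)+o(k)$.

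*Step 4: the report.* By Talagrand's inequality, we can couple $\alpha$ with $(J,\tilde\alpha)$ so that $E|\alpha-\tilde\alpha|^2=o(k)$. Let $m_j=E[\alpha\mid J=j]$. Since $c_j=E[\tilde\alpha\mid J=j]$, we have $E|m_J-c_J|^2=o(k)$.

By Dvoretzky et al., there is a partition report $y_k$ that is uniform on the leaves and has the same conditional means $m_j$. The average second moment of $m_{y_k}$ tends to $X_0$. Its posterior covariance therefore tends to $P_--X_0=P_s$.

For any response to $y_k$, we have $C(a)=I(y_k;a)$ and

$$E|\alpha-a|^2=E|\alpha-m_{y_k}|^2+E|m_{y_k}-a|^2 .$$

Replacing $c$ by $m$ changes the infimum in Step 3 by $o(k)$. This follows from the triangle inequality in $L^2$, because both infima may be restricted to responses with squared error $O(k)$. This proves (7) for rational $\theta$. It extends to all $\theta>0$ because each $\Phi_{y_k}$ is nondecreasing and $\Psi$ is continuous. ∎

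#### 7.1.9 Proof of Theorem 5

*Necessity.* By (4), $\int_0^\theta L_y=\Phi_y(\theta)\ge F(\theta d)$. By Lemma 2, $L_y(\theta)\le L_y(\theta')+1/\theta$ for all $\theta$ and $\theta'$. Both inequalities pass to the limit, the first by dominated convergence and the second at continuity points. Letting $\theta'\to\infty$ and using right continuity gives (8).

*Sufficiency.* Let $\Phi(\theta)=\int_0^\theta L$. It is concave and unbounded, so $L>0$ everywhere. For a grid $\theta_1<\dots<\theta_s$, put

$$P_\ell=L(\theta_\ell),\qquad r_\ell=\Phi(\theta_\ell)-\theta_\ell P_\ell,$$

together with $P_0=d$ and $r_0=0$. By concavity, the $r_\ell$ are nondecreasing and each line $r_\ell+\theta P_\ell$ lies above $\Phi$. Evaluating this line at $\theta=1/P_\ell$ and using (8) gives $r_\ell\ge\ln(d/P_\ell)$. So Theorem 4 applies.

The $\ell$-th branch of $\Psi$ equals the line $r_\ell+\theta P_\ell$ as long as $\theta(P_\ell-P_s)\le1$. Afterwards its slope is $P_s+1/\theta\ge L(\theta)$, by (8). Hence $\Psi\ge\Phi$. Since $F(z)\le z$, we also have $\Psi(\theta_\ell)\le\Phi(\theta_\ell)$, so $\Psi=\Phi$ on the grid.

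Let the grids increase to the positive rationals and take a diagonal sequence of reports. Then $\Phi_{y_k}\to\Phi$ pointwise. By concavity, $L_{y_k}\to L$ at every continuity point. ∎

#### 7.1.10 Proof of Theorem 6

Part (a): By (4), $B=\Phi_y-\Phi_0$ is nonnegative and vanishes on $(0,1/d_1]$. Its derivative is bounded. For $\theta>1/d_1$, we have $g(\theta)=-\int_\theta^\infty g'$. By Fubini's theorem,

$$\int(L_y-L_0)\,g=-\int_{1/d_1}^\infty B\,g'\ge0 .$$

Part (b): By the separation noted in the proof of Theorem 3, we may disclose all shocks but the first and assume $n=1$. Choose an interval $[\underline\theta,\bar\theta]\subset(1/d_1,\infty)$ on which $g'\ge c>0$. Divide it into equal cells of length $\eta$, with $\eta$ small enough that $\delta=\eta/\underline\theta^2<1/\bar\theta$.

On this interval, let $\Phi$ be the minimum of the tangents to $\Phi_0$ at the grid points. For $\theta\ge1/\delta$, let $\Phi$ be the tangent at $1/\delta$. Elsewhere let $\Phi=\Phi_0$. Then $\Phi$ is concave and $\Phi\ge\Phi_0$. Its right derivative $L$ satisfies $L(\infty)=\delta$ and $L(\theta)\le1/\theta+\delta$. By Theorem 5, $L$ is attainable.

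On the interval, $\Phi_0''\le-1/\bar\theta^2$. Thus $\Phi-\Phi_0$ is at least the squared distance to the grid divided by $2\bar\theta^2$, and it vanishes at both endpoints. Integrating by parts,

$$\int(L-L_0)\,g\le-\frac{c(\bar\theta-\underline\theta)}{24\bar\theta^2}\,\eta^2+\delta\Pr(\theta>1/\delta).$$

The last term is at most $\delta^2E[\theta;\theta>1/\delta]=o(\eta^2)$. So the right side is negative for small $\eta$. By dominated convergence, the reports that attain $L$ beat full disclosure for all large $k$. ∎

#### 7.1.11 Proof of Theorem 7

Part (a): Let $\nu$ be the outcome of a best response. Relabeling the actions in every copy does not raise the cost, so $\nu$ is obedient. Now draw each $b_t$ independently from $a_t$ using a fixed kernel. Then

$$C(b)\le\sum_tI(a_t;b_t)\le kI_\nu(a;b),\qquad C(a)\ge\sum_tI(\omega_t;a_t)\ge kI_\nu(\omega;a).$$

The first chain uses data processing, memorylessness, and concavity in the input law. The second uses independence of the states and convexity in the channel. Optimality of $a$ gives (9).

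Part (b): Write $I_\nu=I_\nu(\omega;a)$, and define

$$R(a,b)=E_\nu[f(\omega,b)-f(\omega,a)\mid a],\qquad V_\nu(\theta)=\min\{\theta ER(a,b)+2I(a;b)\},$$

where the minimum is over kernels from $a$ to $b$. Condition (9) says that the slack $V_\nu(\theta)-2I_\nu$ is nonnegative. The slack is continuous and concave in $\nu$.

*Reduction to strict outcomes.* Let $\nu_0$ be optimal under full disclosure. It is obedient, and we claim that its slack is positive. The right side of (9) equals

$$\big[\theta Ef(\omega,b)+2I(\omega;b)\big]+2I(a;b\mid\omega).$$

Equality in (9) would therefore make $b$ optimal and give $I(a;b\mid\omega)=0$. By the logit form of the optimum (Matějka and McKay, 2015), every action used by $\nu_0$ is used in every state. So $b$ would be independent of $a$, and hence of $\omega$. This contradicts our assumption.

There is also a law $\nu_1$ that uses every action and makes each uniquely optimal when used. To construct it, give small probability to one belief favoring each action, and assign the residual belief to one of its optimal actions.

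Mix $\nu$ with a little of $\nu_0$, and then with much less of $\nu_1$. By a diagonal argument, it suffices to treat a law $\nu$ that uses every action, has $R(a,b)>0$ for $b\ne a$, and has positive slack. Choose $\theta'\in(0,\theta)$ with $V_\nu(\theta')>2I_\nu$.

*The code.* Draw $N=\lceil e^{kI_\nu}\rceil$ action sequences $c_j$, with independent entries from the action marginal of $\nu$. Let $J$ be uniform, and draw $\tilde\omega_t\sim\nu(\cdot\mid c_{J,t})$ independently. The computation leading to (13), with one tier, shows that the law of $\tilde\omega$ given the code has expected relative entropy $O(\sqrt k)$ from the prior.

The optimality conditions for the rate distortion problem defining $V_\nu(\theta')$ (Cover and Thomas, 2006, Section 10.7) provide a positive function $z$ such that

$$E\ln z(a)=-V_\nu(\theta')/2,\qquad E\big[e^{-\theta'R(a,b)/2}/z(a)\big]\le1\quad\text{for every fixed }b .$$

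Let $\psi=E\ln z-\ln z$ and $\Gamma_j=\max\{0,-\sum_t\psi(c_{j,t})\}$, so that $E\Gamma_j=O(\sqrt k)$. Extend $R$ additively to sequences, and put $w_j(b)=\exp(-\Gamma_j-\theta'R(c_j,b)/2)$.

For each sequence $b$, the $w_j(b)$ are independent and lie in $[0,1]$. Their total mean is at most $Ne^{-kV_\nu(\theta')/2}$, which is below one for large $k$. Chernoff's bound gives $\Pr(\sum_jw_j(b)>k^2)\le e^{2-k^2}$, and there are only exponentially many sequences $b$.

We may therefore fix codes for which all these sums are at most $k^2$, the relative entropy and $E\Gamma_J$ are $o(k)$, and the action frequencies converge to those of $\nu$. As in (17), uniformly over responses,

$$\theta'ER(c_J,a)+2I(J;a)\ge2\ln N-o(k).\tag{18}$$

*The report.* By Marton's inequality, couple the true state $\omega$ with $(J,\tilde\omega)$ so that $\omega$ and $\tilde\omega$ differ in $o(k)$ coordinates on average. Report $J$.

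The outcome of the response $c_J$ converges to $\nu$. As in part (a), this gives $I(\omega;J)\ge kI_\nu-o(k)$, and so $H(J\mid\omega)=o(k)$. Under either cost, therefore, $C(a)\ge I(J;a)-o(k)$ for every response.

The total loss of $a$ exceeds that of $c_J$ by $ER(c_J,a)+o(k)$. Since $C(c_J)\le\ln N$, a best response satisfies

$$\theta ER(c_J,a)+2I(J;a)\le2\ln N+o(k).$$

Subtracting (18) gives $ER(c_J,a)=o(k)$. Thus $a$ and $c_J$ differ in $o(k)$ coordinates on average, and the outcome of $a$ converges to $\nu$.

Part (c): The outcome $\nu_0$ has strictly greater loss than an outcome that chooses an optimal action in each state. Otherwise every action used by $\nu_0$ would be optimal in every state, and a constant response would be optimal. Since $\nu_0$ has positive slack, mixing in a little of the statewise optimal outcome stays in $\mathcal M$ and lowers the loss. Choose $\nu_0$ to have the least loss among full-disclosure optima, and apply part (b). The full-disclosure problem separates across copies, so this proves the claim. ∎

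## References

Bloedel, A. W. and I. Segal (2021). Persuading a rationally inattentive agent. Working paper.

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Dall'Ara, P. (2024). Persuading an inattentive and privately informed receiver. arXiv:2408.01250.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres 46*, 401–407.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics 1*, 59–74.

Equitz, W. H. R. and T. M. Cover (1991). Successive refinement of information. *IEEE Transactions on Information Theory 37*(2), 269–275.

Fulton, C. Mechanics of static quadratic Gaussian rational inattention tracking problems. Manuscript, Federal Reserve Board. Earlier version: FEDS working paper 2017-109.

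Jackson, M. O. and H. F. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica 75*(1), 241–257.

Le Treust, M. and T. Tomala (2019). Persuasion with limited communication capacity. *Journal of Economic Theory 184*, 104940.

Lipnowski, E., L. Mathevet, and D. Wei (2020). Attention management. *American Economic Review: Insights 2*(1), 17–32.

Lipnowski, E., L. Mathevet, and D. Wei (2022). Optimal attention management: A tractable framework. *Games and Economic Behavior 133*, 170–180.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*(3), 445–446.

Matějka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review 105*(1), 272–298.

Merhav, N., D. Guo, and S. Shamai (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Transactions on Information Theory 56*(3), 1400–1416.

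Sims, C. A. (2003). Implications of rational inattention. *Journal of Monetary Economics 50*(3), 665–690.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis 6*, 587–600.

Tamura, W. (2018). Bayesian persuasion with quadratic preferences. Working paper.

Wei, D. (2021). Persuasion under costly learning. *Journal of Mathematical Economics 94*, 102451.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory 21*(2), 163–179.
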